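\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theo}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{lem}[defi]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[defi]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert_\infty}
\DeclareMathOperator*{\ave}{ave}

\begin{document}

\title{Valid and Coherent Estimation of the Pickands Dependence Function:
a Logarithmic Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
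\maketitle

\begin{abstract}
An estimator of the Pickands dependence function is valid if it always returns
the dependence function of an extreme-value copula. It is coherent if the
dependence that it reports within a group of variables is computed from those
variables alone. Either property is compatible with the rate $n^{-1/2}$. We show
that the two together are not. In every dimension $d\ge3$, the minimax uniform
risk of valid and coherent estimators is $\log d/\log(nd)$, up to absolute
constants. The rate is attained by a rank statistic with no tuning parameter.
For rank-based estimators, slow convergence also occurs at a generic fixed
dependence function. The same barrier appears without data: among Bernstein-type
formulas of degree $k$ that preserve Pickands dependence functions, the smallest
worst-case error is asymptotic to $c_d/\log k$, with an explicit constant $c_d$.
\end{abstract}

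\section{Introduction and background}

Dependence among maxima is often reported at several levels at once. In their
study of French rainfall, for instance, Marcon et al.\ (2017) fit a dependence
function to each cluster of seven weather stations, and another one to each pair
of stations. One would like the fit for a cluster to be an actual max-stable
model. One would also like what it says about two stations to be unaffected by
the records of the other five, so that the two analyses agree. This paper
determines the cost of asking for both.

Write $|x|=x_1+\dots+x_d$ and $\cS=\{w\in[0,1]^d:|w|=1\}$. A function $f$ on
$\cS$ is always extended to $[0,\infty)^d$ by $f(x)=|x|f(x/|x|)$ and $f(0)=0$.
An extreme-value copula has the form
$C(u)=\exp\{-A(-\log u_1,\dots,-\log u_d)\}$, where
\begin{equation}\label{eq:spec}
 A(x)=\int\max_{1\le i\le d}(x_if_i)\dd\mu,\qquad f_i\ge0,\quad\int f_i\dd\mu=1,
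\end{equation}
for some measure $\mu$ and spectral functions $f_i$ (de Haan, 1984). The
functions \eqref{eq:spec} are the Pickands dependence functions. They form a
convex set $\cP_d$, compact for uniform convergence on $\cS$. It is contained in
the class $\cA_d$ of functions with the following properties:
\begin{itemize}
\item[(C1)] $A$ is convex;
\item[(C2)] $\max_i w_i\le A(w)\le1$ on $\cS$.
\end{itemize}
The two classes coincide for $d=2$ only (Beirlant et al., 2004, p.~257). The
dependence function of a subvector $(X_i)_{i\in I}$ is the restriction of $A$ to
the face $\cS_I=\{w\in\cS:w_i=0\text{ for }i\notin I\}$.

The classical estimators respect this marginal structure: their values on
$\cS_I$ involve only the variables in $I$. We call such estimators coherent.
Examples are the estimators of Pickands (1981) and Cap\'era\`a et al.\ (1997),
their rank-based and multivariate versions (Genest and Segers, 2009; Gudendorf
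and Segers, 2012), and the madogram estimator of Marcon et al.\ (2017). None of
them need lie in $\cP_d$. Fils-Villetard et al.\ (2008) and Gudendorf and Segers
(2012) repair this by a projection, which keeps the rate $n^{-1/2}$ but uses all
the variables at once. Marcon et al.\ (2017) project onto Bernstein polynomials
satisfying (C1)--(C2), and point out that the result may still fall outside
$\cP_d$.

The closest earlier work is that of Schlather and Tawn (2003). They observed that
separately estimated extremal coefficients may belong to no max-stable
distribution, and constructed self-consistent estimators. The compatibility of
pairwise coefficients was studied further by Embrechts et al.\ (2016), Fiebig et
al.\ (2017) and Jan{\ss}en et al.\ (2023). The last two papers exploit the $L^1$
distance between spectral functions, as we shall. To our knowledge, it has not
been asked whether incompatibility can be avoided by a better choice of the
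separate estimators, and no lower bound for that problem is available.

Our first contribution is to answer this question. Incompatibility can be
avoided, but the minimax rate then drops from $n^{-1/2}$ to $1/\log n$, already
for three variables. We also find the exact order in the dimension. If only
(C1)--(C2) are required, coherence costs nothing in rate, so the loss is due
entirely to the difference between $\cA_d$ and $\cP_d$. Our second contribution
concerns the Bernstein polynomial of $A$, which also commutes with taking
margins. We ask whether its weights can be changed so that it always lies in
$\cP_d$, and obtain the best possible error with its asymptotic constant.

We write $\norm{\cdot}$ for the supremum norm, taken over $\cS$ for dependence
functions, so that $|f(x)|\le|x|\,\norm{f}$. The unit vectors are
$e_1,\dots,e_d$, and $\vee,\wedge$ denote maximum and minimum. Products and
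quotients of vectors are componentwise. Under $\Prob_A$, the rows of the data
matrix $(X_{m,i})_{m\le n,\,i\le d}$ are independent and max-stable, with
dependence function $A$ and unit Fr\'echet margins. Our lower bounds thus hold
even with known margins. The upper bounds use ranks only, and hold for any
continuous margins.

Section~\ref{sec:est} treats estimation and Section~\ref{sec:bern}
approximation. The proofs are collected in the appendix.

\section{Coherent estimators}\label{sec:est}

\begin{defi}
An estimator $\hA_n$ is \emph{valid} if $\hA_n\in\cP_d$ for every data matrix.
It is \emph{coherent} if, for every $I\subset\{1,\dots,d\}$, its restriction to
$\cS_I$ is a function of the columns in $I$.
\end{defi}

No linearity, symmetry or continuity in the data is assumed. We first record
that neither requirement is costly by itself.

\begin{prop}\label{prop:bench}
For fixed $d$, the bound $\sup_{A\in\cP_d}\E_A\norm{\hA_n-A}=O(n^{-1/2})$ is
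achieved by a valid estimator. It is also achieved by a coherent estimator with
values in $\cA_d$.
\end{prop}

For $d=2$ the second estimator is valid too. To obtain both properties in higher
dimensions, let $R_{m,i}$ be the rank of $X_{m,i}$ within its column. The largest
value has rank one, and ties are broken by the row index. Define the
\emph{reciprocal rank estimator}
\begin{equation}\label{eq:RR}
 \hA_n^{\mathrm{RR}}(w)=\frac1{H_n}\sum_{m=1}^n\max_{1\le i\le d}\frac{w_i}{R_{m,i}},
 \qquad H_n=\sum_{m=1}^n\frac1m .
\end{equation}
It is coherent, and it has the form \eqref{eq:spec}. Identity \eqref{eq:avg}
below shows that it is essentially a logarithmic average, over all thresholds, of
the empirical stable tail dependence function (Drees and Huang, 1998). For
aggregation over thresholds with a different purpose, see Foug\`eres et al.\
(2015). The estimator converges slowly, but its rate cannot be improved.

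\begin{theo}\label{th:main}
There are absolute constants $K_1,K_2>0$ such that, for all $n\ge1$ and $d\ge3$:
\begin{itemize}
\item[a)] the estimator \eqref{eq:RR} satisfies
\[
 \sup_{A\in\cP_d}\E_A\norm{\hA_n^{\mathrm{RR}}-A}\le K_2\frac{\log d}{\log(nd)};
\]
\item[b)] every valid and coherent estimator satisfies
\[
 \sup_{A\in\cP_d}\E_A\norm{\hA_n-A}\ge K_1\frac{\log d}{\log(nd)}.
\]
\end{itemize}
\end{theo}

The idea behind b) is as follows. We construct a trivariate distribution that is
not max-stable, but whose three pairs cannot be told from max-stable pairs with
$n$ observations. The dependence functions of these three max-stable pairs are at
distance of order $1/\log n$ from the margins of every member of $\cP_3$. A valid
estimator must therefore miss one of them. By coherence, it makes the same error
when that pair is part of a truly max-stable vector.

The unfavourable models in this argument depend on $n$. The next result shows
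that slow convergence is also typical at a fixed model.

\begin{theo}\label{th:generic}
Let $d\ge3$, let $\hA_n$, $n\ge1$, be valid and coherent estimators that depend
only on the ranks, and let $0<\rho_n=o(1/\log n)$. Then the set of $A\in\cP_d$
such that
\[
 \Prob_A\{\norm{\hA_n-A}>\rho_n\}>1/4\quad\text{for infinitely many }n
\]
is a dense $G_\delta$ subset of $\cP_d$. It contains a dense set of functions for
which each $\partial A/\partial x_i$ exists and is continuous on $\{x_i>0\}$.
\end{theo}

The last property implies the smoothness condition under which the madogram
estimator is asymptotically normal at rate $n^{-1/2}$ (Gudendorf and Segers,
2012, Proposition~1; Marcon et al., 2017, Theorem~2.4).

\begin{rem}
For fixed $d$, the lower bounds use coherence on three edges of $\cS$ only. They
are also not peculiar to the uniform loss. Members of $\cP_d$ are uniformly
Lipschitz, so a uniform error $\varepsilon$ entails an integrated squared error
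of at least a constant times $\varepsilon^{d+1}$. The mean integrated squared
error therefore has no polynomial minimax rate either.
\end{rem}

\begin{rem}
Validity is required for every sample, as is the case for projection estimators.
The theorems do not cover estimators that are valid only with high probability
under the model, nor the risk over a given parametric family. We have not tried
to optimise $K_1$ and $K_2$.
\end{rem}

\section{Approximation based on Bernstein-type formulas}\label{sec:bern}

The Bernstein polynomial of degree $k$ of $A$ is
$B_A(w;k)=\sum_{|\alpha|=k}A(\alpha/k)\binom k\alpha w^\alpha$. Its error is at
most $d/(2\sqrt k)$ (Marcon et al., 2017, Proposition~3.1). For $d=2$ it belongs
to $\cP_2$, but in higher dimensions the Bernstein operator does not even
preserve convexity (see Sauer, 1991). We keep its positivity and its exactness on
affine functions, allow the nodes of all degrees up to $k$, and leave the weights
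free.

\begin{defi}
A \emph{Bernstein-type formula} of degree $k$ is an operator
\[
 Tf(w)=\sum_{\alpha\in\{0,1,\dots\}^d:\,1\le|\alpha|\le k}
 f(\alpha/|\alpha|)\,b_\alpha(w),\qquad w\in\cS,
\]
with functions $b_\alpha\ge0$, such that $Tf=f$ for affine $f$. It is
\emph{valid} if $T(\cP_d)\subset\cP_d$.
\end{defi}

Such a formula is automatically coherent. Indeed, if $w_i=0$, exactness on the
$i$th coordinate gives zero weight to every node with $\alpha_i>0$. Polynomial
weights turn out to be of no use.

\begin{prop}\label{prop:poly}
Let $d\ge3$. If $T$ is valid and all $b_\alpha$ are polynomials, then $TA=1$ on
$\cS$ for every $A\in\cP_d$.
\end{prop}

Other weights do give convergence. For large $k$, put $m=\lceil\log k\rceil$,
$J=\lfloor k/d\rfloor$ and
$\phi(s)=(\lfloor s\rfloor\wedge J)\mathbf 1(s\ge m)$, and define
\begin{equation}\label{eq:Tk}
 T_kf(w)=\frac1{L_k}\int_0^\infty f\bigl(\phi(tw_1),\dots,\phi(tw_d)\bigr)\frac{\dd t}{t^2},
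 \qquad L_k=\int_0^\infty\phi(s)\frac{\dd s}{s^2}.
\end{equation}

\begin{theo}\label{th:bern}
Let $d\ge3$. With the infimum taken over valid Bernstein-type formulas of degree
$k$,
\[
 \lim_{k\to\infty}(\log k)\,\inf_T\sup_{A\in\cP_d}\norm{TA-A}
 =c_d:=\max_{u\ge1}\frac{\log\{(d-1)u\}}{1+u}.
\]
The formulas \eqref{eq:Tk} are valid and attain the limit.
\end{theo}

For example, $c_3\approx0.463$, and $c_d=\frac12\log(d-1)$ for $d\ge9$. The
estimator \eqref{eq:RR} is a sample version of \eqref{eq:Tk}, with $m=1$ and
$J=n$, in which the values of $A$ at the nodes are replaced by counts of
exceedances.

\appendix
\section{Proofs}

\subsection{Upper bounds for estimators}

We use the following consequence of Theorems 2.6.7 and 2.14.1 in van der Vaart
and Wellner (1996). Let $W_1,\dots,W_n$ be independent with law $P$. Let
$\mathcal C$ be a suitably measurable class of sets, of Vapnik--Chervonenkis
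dimension at most $d$, all contained in one set of probability at most $q$. Then,
with $K$ an absolute constant,
\begin{equation}\label{eq:VC}
 \E\sup_{S\in\mathcal C}\bigl|\#\{m:W_m\in S\}-nP(S)\bigr|\le K\sqrt{dnq}.
\end{equation}
This applies to orthants in $\mathbb R^d$ and to their complements. Bounds of
this kind were used for tail dependence by Goix et al.\ (2015).

\begin{proof}[Proof of Proposition~\ref{prop:bench}]
Put $\widehat U_{m,i}=(n+1-R_{m,i})/n$ and $u^{1/0}=0$. The madogram estimator is
$s_n/(1-s_n)$, where the statistic
\[
 s_n(w)=\frac1n\sum_{m=1}^n\Bigl(\max_i\widehat U_{m,i}^{1/w_i}
 -\frac1d\sum_i\widehat U_{m,i}^{1/w_i}\Bigr)+\frac1d\sum_i\frac{w_i}{1+w_i}
\]
is coherent. In the proof of their Theorem~2.4, Marcon et al.\ (2017) show that
$\norm{s_n-A/(1+A)}\le2\norm{\widehat C_n-C}$, where $\widehat C_n$ is the
empirical copula. If $C_n$ is the empirical distribution function of the
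underlying sample from $C$, then
$\norm{\widehat C_n-C}\le(d+1)\norm{C_n-C}+d/n$. By \eqref{eq:VC}, the
expectation of this bound is $O(n^{-1/2})$, uniformly in $C$.

Truncate $s_n(w)$ to the interval $[\max_iw_i/(1+\max_iw_i),\,1/2]$ and apply the
map $s\mapsto s/(1-s)$, which is $4$-Lipschitz there. The result $A_n^*$ is
coherent and satisfies (C2), and
$\varepsilon:=\norm{A_n^*-A}\le8\norm{\widehat C_n-C}$.

A point nearest to $A_n^*$ in a finite $n^{-1/2}$-net of $\cP_d$ is a valid
estimator, with error at most $2\varepsilon+n^{-1/2}$. For the second claim, take
the greatest convex minorant of $A_n^*$, as in Pickands (1981). It belongs to
$\cA_d$ and lies between $A-\varepsilon$ and $A+\varepsilon$. It is coherent,
because a point of a face is a convex combination of points of that face only.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, part a)]
Let $N(y)=\#\{m:R_{m,i}\le y_i\text{ for some }i\}$. The $m$th row is counted in
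$N(tw)$ exactly when $t\ge\min_iR_{m,i}/w_i$, so
\begin{equation}\label{eq:avg}
 H_n\hA_n^{\mathrm{RR}}(w)=\int_0^\infty N(tw)\frac{\dd t}{t^2}.
\end{equation}
We have $N(tw)\le t\wedge n$, and $N(tw)=0$ for $t<1$. Both the integral over
$t>n$ and $(H_n-\log n)A(w)$ lie in $[0,1]$. Hence
\begin{equation}\label{eq:red}
 H_n\norm{\hA_n^{\mathrm{RR}}-A}\le1+\int_1^nD_t\frac{\dd t}t,\qquad
 D_t=\sup_{w\in\cS}\Bigl|\frac{N(tw)}t-A(w)\Bigr|\le1 .
\end{equation}

Fix $t\in[1,n]$. With $F_i$ the $i$th marginal distribution function, put
\[
 N'(y)=\#\{m:n(1-F_i(X_{m,i}))\le y_i\text{ for some }i\},\qquad
 \Delta_t=\sup_{y\in[0,t]^d}|N'(y)-\E N'(y)|.
\]
Inequality \eqref{eq:VC} with $q=dt/n$ gives $\E\Delta_t\le Kd\sqrt t$. Let
$|y|=t$. For each $i$, the two sets of rows selected by the $i$th condition in
$N(y)$ and in $N'(y)$ are nested. Therefore
\[
 |N(y)-N'(y)|\le\sum_i\bigl|\lfloor y_i\rfloor-N'(y_ie_i)\bigr|\le d(\Delta_t+1).
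\]
Moreover, $\E N'(y)=n\{1-C(1-y/n)\}$. Copulas are $1$-Lipschitz in each
coordinate, so $C(1-y/n)$ is within $t^2/(2n^2)$ of $C(e^{-y/n})=e^{-A(y)/n}$.
This yields $|\E N'(y)-A(y)|\le t^2/n$.

Altogether, $\E D_t\le\min(1,K'd^2t^{-1/2})+t/n$ for an absolute constant
$K'\ge1$. The right-hand side of the first inequality in \eqref{eq:red} thus has
expectation at most $4+2\log(K'd^2)$. Since $H_n\ge\log n$, this proves the claim
for $d\le n$. For $d>n$ it suffices that the loss is at most one.
\end{proof}

\subsection{Lower bounds for estimators}

Call a random vector $\xi$ \emph{min-stable with exponent} $\ell$ if
$\Prob(\xi>x)=e^{-\ell(x)}$, where $\ell$ is an integral as in \eqref{eq:spec}
but the rates $\lambda_i=\ell(e_i)>0$ are arbitrary. The vector $1/(\lambda\xi)$
is then max-stable with unit Fr\'echet margins. Its dependence function is
$\ell(x/\lambda)$, which we call the \emph{standardisation} of $\ell$. For
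instance, if $E_a$ are independent standard exponential variables indexed by
finitely many vectors $a\ge0$, then $\xi_i=\min_aE_a/a_i$ is min-stable with
exponent $\sum_a\max_ia_ix_i$.

We perturb these exponential factors. For $M>1$, let $\tau(x)$ be
$-\log x/(2\log M)$ truncated to $[-1/2,1/2]$. A \emph{plus factor} is a positive
random variable with hazard rate $1+\tau$, and a \emph{minus factor} is one with
hazard rate $1-\tau$. All factors below are independent. The minimum of a plus
and a minus factor is exponential with rate $2$, exactly as for two standard
exponential factors. Splitting the minus factor lowers this rate.

\begin{lem}\label{lem:split}
Let $p_1,\dots,p_r>0$ sum to one, and suppose that
\[
 \kappa:=\frac1{2\log M}\sum_jp_j\log(1/p_j)\le1 .
\]
Let $E_0$ be a plus factor and $E_1,\dots,E_r$ minus factors. Then
$G=E_0\wedge\min_j(E_j/p_j)$ can be coupled with an exponential variable $G^*$ of
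rate $2-\kappa$ so that $\Prob(G\ne G^*)\le2\kappa/(M\min_jp_j)$.
\end{lem}

\begin{proof}
Put $p=\min_jp_j$. The hazard rate of $G$ is
$h(x)=2-\sum_jp_j\{\tau(p_jx)-\tau(x)\}$. We have
$0\le\tau(p_jx)-\tau(x)\le\log(1/p_j)/(2\log M)$, with equality on the right for
$1/(Mp)\le x\le M$. Thus $h-(2-\kappa)$ takes values in $[0,\kappa]$ and vanishes
on that range. Represent $G$ as $G^*\wedge G'$, where $G'\in(0,\infty]$ is
independent of $G^*$ and has hazard rate $h-(2-\kappa)$. Then
\[
 \Prob(G'<G^*)\le\int_0^\infty\{h(x)-2+\kappa\}e^{-x}\dd x
 \le\kappa\Bigl(\frac1{Mp}+e^{-M}\Bigr)\le\frac{2\kappa}{Mp}.\qedhere
\]
\end{proof}

Consider the following two sets of vectors, completed by zeros if $d>3$:
\begin{align*}
 \cG^+&=\{(1,1,1),(5,1,3),(5,7,2),(1,0,3),(0,7,3),(5,0,0),(0,1,0)\},\\
 \cG^-&=\{(1,1,3),(5,7,3),(5,1,0),(1,0,1),(5,0,2),(0,1,1),(0,7,2)\}.
\end{align*}
Inspection shows that they have the following matching property.
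\begin{itemize}
\item[(M)] The projections of $\cG^+$ and $\cG^-$ on the coordinates $(1,2)$
match one to one. On the coordinates $(1,3)$, and likewise on $(2,3)$, they match
except that $(0,3),(0,0)$ are left over from $\cG^+$ and $(0,1),(0,2)$ from
$\cG^-$.
\end{itemize}
Let $\cB\subset(0,\infty)^d$ be a finite, possibly empty, set of vectors whose
coordinates, taken all together, are algebraically independent over $\mathbb Q$.
It is needed only for Theorem~\ref{th:generic}. Put
\[
 \cV=\cG^+\cup\cG^-\cup\cB\cup\{e_i:i>3\},\qquad
 \ell_0(x)=\sum_{a\in\cV}\max_ia_ix_i .
\]

\begin{lem}\label{lem:dual}
There is a functional $\cL(\ell)=\sum_q\gamma_q\ell(x^{(q)})$, with finitely many
points $x^{(q)}\ge0$, each supported by two of the first three coordinates, such
that
\[
 \Psi(a):=\cL\bigl(x\mapsto\max_ia_ix_i\bigr)
\]
is nonnegative on $[0,\infty)^d$, vanishes on $\cV$, and satisfies $\Psi(e_3)=1$.
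\end{lem}

\begin{proof}
Here ``piecewise linear'' means continuous, and linear on each of finitely many
polyhedral cones. A piecewise linear function of $(a_i,a_j)\in[0,\infty)^2$ is a
linear combination of $a_i$, $a_j$ and finitely many functions $a_i\vee sa_j$,
$s>0$. It therefore suffices to construct $\Psi(a_1,a_2,a_3)$ as a sum of
piecewise linear functions of two coordinates.

In each quadrant $(i,j)$, $1\le i<j\le3$, mark the two axes and the rays through
the nonzero projections of $\cV$. Call $a\in[0,\infty)^3$ admissible if its three
projections lie on marked rays. We claim that a positive admissible $a$ is
proportional to the first three coordinates of a vector in $\cV$.

Suppose that one of its three ratios comes from some $b\in\cB$. The identity
$(a_1/a_2)(a_2/a_3)=a_1/a_3$ and algebraic independence force all three to come
from $b$. Otherwise,
\[
 a_1/a_3\in\{1,\tfrac13,\tfrac53,\tfrac52\},\qquad
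 a_2/a_3\in\{1,\tfrac13,\tfrac73,\tfrac72\},\qquad
 a_1/a_2\in\{1,5,\tfrac57\}.
\]
Of the sixteen choices for the first two ratios, exactly five satisfy the third
condition. They give $(1,1,1)$, $(1,1,3)$, $(5,1,3)$, $(5,7,3)$ and $(5,7,2)$.
This proves the claim.

Define $\psi_{ij}\ge0$ to be linear between consecutive marked rays, with
\begin{gather*}
 \psi_{12}(1,1)=1,\qquad\psi_{12}(5,7)=2,\qquad\psi_{12}(b_1,b_2)=b_3\quad(b\in\cB),\\
 \psi_{13}(5,3)=1,\qquad\psi_{23}(1,3)=2,\qquad\psi_{13}(0,1)=\psi_{23}(0,1)=1,
\end{gather*}
and zero on all other marked rays. Put
\[
 \Psi_0(a)=\psi_{12}(a_1,a_2)+\psi_{13}(a_1,a_3)+\psi_{23}(a_2,a_3)-a_3 .
\]
Substitution shows that $\Psi_0=0$ on $\cV$ and $\Psi_0(e_3)=1$. Also
$\Psi_0(a)\ge0$ whenever $a_1a_2a_3=0$. By the claim, $\Psi_0\ge0$ at all
admissible points.

Next, choose piecewise linear functions $\chi_{ij}\ge0$ that vanish exactly on
the marked rays. Their sum $\chi(a)$ vanishes exactly at the admissible points,
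which include $e_3$ and the points of $\cV$. Divide the octant into finitely many
polyhedral cones on which $\Psi_0$ and $\chi$ are both linear. On each of the
finitely many extreme rays, either $\chi>0$ or $\Psi_0\ge0$. Hence
$\Psi=\Psi_0+s\chi$ is nonnegative for large $s$, and it has the required values.
\end{proof}

\begin{lem}\label{lem:three}
Let $d\ge3$ and let $A_0$ be the standardisation of $\ell_0$. There are
$\gamma>0$ and two sequences $A_n',A_n''\in\cP_d$ converging to $A_0$ such that,
for every $n$ and every valid and coherent estimator,
\[
 \max_{A\in\{A_n',A_n''\}}\Prob_A\bigl\{\norm{\hA_n-A}\ge\gamma/\log(100n)\bigr\}>1/4 .
\]
\end{lem}

\begin{proof}
Take $M=100n$ and $(p_1,p_2)=(1/3,2/3)$, so that
$\kappa=\log(27/4)/(6\log M)<1/10$. Put $\ell_\kappa(x)=\ell_0(x)-3\kappa x_3$
and $\lambda_i=\ell_\kappa(e_i)$. Obtain $\ell'$ from $\ell_0$ by replacing the
vector $(0,1,1)$ by $(0,1,1-3\kappa)$. Obtain $\ell''$ by replacing instead
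$(1,0,1)$ by $(1,0,1-3\kappa)$. Both have rates $\lambda$. Moreover,
$\ell'=\ell_\kappa$ on the edges $\{1,2\}$ and $\{1,3\}$, and
$\ell''=\ell_\kappa$ on the edge $\{2,3\}$. Let $A_n',A_n''$ be their
standardisations. They converge to $A_0$, since $\kappa\to0$.

Let $E_a$ be a plus factor for $a\in\cG^+$, a minus factor for $a\in\cG^-$, and
standard exponential for the other $a\in\cV$. Put $\xi_i=\min_aE_a/a_i$, and let
$Q$ be the law of $n$ independent copies of $1/(\lambda\xi)$.

In a pair $(\xi_i,\xi_j)$, two factors that are matched in (M) enter only through
their minimum. They may thus be replaced by standard exponential factors without
changing the law of the pair. So $(\xi_1,\xi_2)$ is min-stable with exponent
$\ell_\kappa$. In the other two pairs, the leftover factors affect only $\xi_3$,
through $G/3$, with $G$ as in Lemma~\ref{lem:split}. Replacing $G$ by $G^*$ gives
this term the rate $6-3\kappa$, against $6$ in $\ell_0$, and the pair becomes
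min-stable with exponent $\ell_\kappa$. Consequently, the law under $Q$ of each of
the three pairs of columns is within $6n\kappa/M<1/100$, in total variation, of
its law under the corresponding model $A_n'$ or $A_n''$.

Put $\widehat\ell(x)=\hA_n(\lambda x)$, and let $f=(f_1,\dots,f_d)$ be spectral
functions of $\hA_n$. For every data matrix, Lemma~\ref{lem:dual} gives
\[
 \cL(\widehat\ell)=\int\Psi(\lambda f)\dd\mu\ge0,
 \qquad\text{whereas}\qquad\cL(\ell_\kappa)=-3\kappa .
\]
Let $K_0=\sum_q|\gamma_q|\sum_i\ell_0(e_i)x_i^{(q)}$, which does not depend on
$n$. It follows that $\sup|\hA_n(w)-\ell_\kappa(w/\lambda)|\ge3\kappa/K_0$ on at
least one of the three edges. For one fixed edge this event has $Q$-probability
at least $1/3$. By coherence, the event depends on the two columns of that edge
only. Its probability under the corresponding model therefore exceeds
$1/3-1/100>1/4$.
\end{proof}

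\begin{proof}[Proof of Theorem~\ref{th:main}, part b)]
For $3\le d\le11$, apply Lemma~\ref{lem:three} with $\cB=\emptyset$. For
$d\ge12$, put $r=\lfloor d/4\rfloor-1\ge2$. We use Lemma~\ref{lem:split} with
$p_j=1/r$ and $M=320nr$, so that $\kappa=\log r/(2\log M)$. The probability that
the coupling fails in at least one of $n$ rows is at most $\kappa/160$.

\emph{The construction.} For $j=0,\dots,r$, let $E_{j1},E_{j3}$ be minus factors
and $E_{j2},E_{j4}$ plus factors. Define $4(r+1)\le d$ variables by
\begin{align*}
 \xi_{js}&=E_{js}\wedge E_{j,s+1}, && 0\le j\le r,\ s=1,2,3,\\
 \zeta_j&=\xi_{01}\wedge\xi_{02}\wedge\xi_{j2}\wedge\xi_{j3}, && 1\le j\le r,\\
 \zeta_0&=\xi_{02}\wedge\xi_{03}\wedge\min_{1\le j\le r}r(\xi_{j1}\wedge\xi_{j2}).
\end{align*}
Assign to these three types the rates $2$, $6$ and $6-\kappa$. Form a row of data
by multiplying each variable by its rate and taking the reciprocal. Fill any
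remaining columns with independent unit Fr\'echet variables. Below, $\E$ refers
to $n$ independent rows of this kind. Counting the unused factors shows the
following.
\begin{itemize}
\item[(i)] Each $\xi_{js}$ is exponential with rate $2$. The variables $\xi_{j1}$
and $\xi_{j3}$ are independent, and so are variables $\xi_{js}$ with distinct
first indices.
\item[(ii)] For $j\ge1$, $s\in\{1,2\}$ and $s'\in\{2,3\}$, we have
$\zeta_j=\xi_{0s}\wedge\xi_{js'}\wedge G$, where $G$ is independent of the other
terms and exponential with rate $2$.
\item[(iii)] For $s_0\in\{2,3\}$ and $s_1,\dots,s_r\in\{1,2\}$, we have
$\zeta_0=\xi_{0s_0}\wedge\min_{j\ge1}(r\xi_{js_j})\wedge G$, where $G$ is
independent of the other terms and is as in Lemma~\ref{lem:split}.
\end{itemize}
The independent families in (i) and the vectors $(\zeta_j,\xi_{0s},\xi_{js'})$
are min-stable with the assigned rates. So are the vectors
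$(\zeta_0,\xi_{0s_0},\dots,\xi_{rs_r})$, once $G$ is replaced by $G^*$. Each of
them extends to a $d$-variate model by adding independent components. Put
\[
 \varepsilon=\sup_{A\in\cP_d}\E_A\norm{\hA_n-A}+\kappa/160 .
\]
By coherence, and since the loss is at most one, the expected uniform error of
$\hA_n$ on the face of any one of these vectors is at most $\varepsilon$.

\emph{Three inequalities.} Let $f_{js}$ and $g_j$ be spectral functions of
$\hA_n$ for the columns of $\xi_{js}$ and $\zeta_j$, scaled so that their
integrals equal the assigned rates. Every integral below is a linear combination
of values of $\hA_n$, so the choice of spectral functions is immaterial. Put
$U_j=f_{j1}\vee f_{j2}$ and $V_j=f_{j2}\vee f_{j3}$. Since
$U_j+V_j\ge f_{j2}+(f_{j1}\vee f_{j3})$, property (i) gives
\begin{equation}\label{eq:one}
 \E\int(U_j+V_j)\dd\mu\ge6-4\varepsilon,\qquad0\le j\le r .
\end{equation}

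For nonnegative numbers $g$ and $y_{j1},y_{j2}$, we have
\begin{equation}\label{eq:select}
 \sum_j(y_{j1}\vee y_{j2})-g\le
 4\ave_\sigma\Bigl(\sum_jy_{j\sigma_j}-\max_jy_{j\sigma_j}\Bigr)
 +2\ave_\sigma\Bigl(g\vee\max_jy_{j\sigma_j}-g\Bigr),
\end{equation}
where the averages are over all selections $\sigma_j\in\{1,2\}$. To see this, fix
a largest entry $y^*$, say in pair $j^*$. Both brackets are nonnegative, so we may
discard the half of the selections that do not choose this entry. The first
average is then at least $\frac14\sum_{j\ne j^*}(y_{j1}\vee y_{j2})$, and the
second is at least $\frac12(y^*-g)$.

Apply \eqref{eq:select} to $g_j$ and the two pairs $(f_{01},f_{02})$,
$(f_{j2},f_{j3})$. Apply it also to $g_0$ and the $r+1$ pairs $(f_{02},f_{03})$
and $(f_{j1}/r,f_{j2}/r)$, $j\ge1$. In both cases, and for every selection, the
integral of the first bracket is $4-\hA_n(x)$ for some $x$ with $|x|=4$. By (i),
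the true value at $x$ is $4$. The integral of the second bracket is
$\hA_n(x)-\int g\dd\mu$ for some $x$ with $|x|\le10$. By (ii) or (iii), the true
value at $x$ is $\int g\dd\mu$, because the $\zeta$-variable is at most each of
the selected terms. The right-hand side of \eqref{eq:select} thus has expected
integral at most $16\varepsilon+20\varepsilon$, and
\begin{align}
 \E\int(U_0+V_j)\dd\mu&\le6+36\varepsilon,\qquad1\le j\le r,\label{eq:two}\\
 \E\int\Bigl(V_0+\frac1r\sum_{j=1}^rU_j\Bigr)\dd\mu&\le6-\kappa+36\varepsilon.\label{eq:three}
\end{align}

\emph{Conclusion.} Average \eqref{eq:two} over $j$, add \eqref{eq:three}, and
compare with \eqref{eq:one}. This gives
$12-8\varepsilon\le12-\kappa+72\varepsilon$, that is, $\varepsilon\ge\kappa/80$.
Hence
\[
 \sup_{A\in\cP_d}\E_A\norm{\hA_n-A}\ge\frac\kappa{160}=\frac{\log r}{320\log(320nr)}.
\]
It remains to note that $r^4\ge d$ and $320nr\le(nd)^3$.
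\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:generic}]
The law $\Prob_A$ is weakly continuous in $A$, and ties within a column have
probability zero. So the probability of each of the finitely many rank matrices
is continuous in $A$. It follows that
\[
 O_N=\bigcup_{n\ge N}\bigl\{A\in\cP_d:\Prob_A(\norm{\hA_n-A}>\rho_n)>1/4\bigr\}
\]
is open. By Lemma~\ref{lem:three} and the assumption on $\rho_n$, its closure
contains every function $A_0$ of that lemma.

These functions are dense in $\cP_d$. Indeed, any $A$ is a limit of finite sums
$\sum_{b\in\cB}\max_ib_ix_i$, and a small perturbation makes the coordinates of
$\cB$ positive and algebraically independent. Multiplying $\cB$ by a large
integer makes the rest of $\cV$ negligible after standardisation. By Baire's
theorem, $\bigcap_NO_N$ is a dense $G_\delta$ set.

The functions whose bivariate margins have no interior kink also form a
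$G_\delta$ set. The reason is that having a kink of size at least $1/N$, at
distance at least $1/N$ from the vertices, is a closed condition on convex
functions. Absence of kinks means that $\mu(x_if_i=x_jf_j>0)=0$ for all $i\ne j$
and all $x$. This set is dense, as one sees by multiplying the $f_i$ by
independent lognormal variables with mean one and small variance. For its members,
dominated convergence shows that
\[
 \frac{\partial A}{\partial x_i}(x)=\int f_i\,\mathbf 1(x_if_i>x_jf_j\text{ for all }j\ne i)\dd\mu
\]
exists and is continuous on $\{x_i>0\}$. The two dense $G_\delta$ sets have a
dense intersection.
\end{proof}

\subsection{Bernstein-type formulas}

In homogeneous form, a Bernstein-type formula reads
$Tf(x)=\sum_\alpha f(\alpha)\beta_\alpha(x)$, where the $\beta_\alpha\ge0$ are
homogeneous and $\sum_\alpha\alpha\,\beta_\alpha(x)=x$.

\begin{lem}\label{lem:pair}
Let $T$ be valid and $g(x)=a_ix_i\wedge a_jx_j$, with $i\ne j$ and $a_i,a_j>0$.
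Then $0\le Tg\le g$, and $Tg(x)$ depends only on $(x_i,x_j)$.
\end{lem}

\begin{proof}
The bounds follow from positivity and exactness on linear functions. By scaling,
assume $a_i,a_j\le1$. Then $|x|-g(x)$ belongs to $\cP_d$, and hence so does
$|x|-Tg(x)$. The latter function equals $|x|$ on every edge other than $\{i,j\}$.
Its spectral functions therefore have pairwise disjoint supports, apart from the
pair $f_i,f_j$. Thus $Tg(x)=\int(x_if_i\wedge x_jf_j)\dd\mu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
Take $g(x)=x_i\wedge x_j$ and a third index $l$. The expression
$Tg(se_i+te_j+(1-s-t)e_l)$ is a polynomial in $(s,t)$. By Lemma~\ref{lem:pair} it
equals $Tg(se_i+te_j)$, so it is homogeneous of degree one, and hence linear. It
vanishes on both axes, so $Tg=0$. As $i$ and $j$ are arbitrary, only the vertices
of $\cS$ carry weight. There $A=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bern}]
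\emph{Lower bound.} Averaging $T$ over permutations of the coordinates preserves
validity and does not increase the worst-case error. So assume that $T$ is
symmetric. For $x_i,x_j>0$, consider
\[
 \frac12\sum_\alpha\Bigl|\frac{\alpha_i}{x_i}-\frac{\alpha_j}{x_j}\Bigr|\beta_\alpha(x)
 =1-\sum_\alpha\Bigl(\frac{\alpha_i}{x_i}\wedge\frac{\alpha_j}{x_j}\Bigr)\beta_\alpha(x).
\]
By Lemma~\ref{lem:pair}, homogeneity and symmetry, this equals $\delta(x_j/x_i)$
for a single function $\delta$. The triangle inequality at a point with
$(x_1,x_2,x_3)=(1,v,vv')$ gives $\delta(vv')\le\delta(v)+\delta(v')$. Every node
satisfies $\alpha_1\wedge(\alpha_2/v)\le k\alpha_1/v$, so $\delta(v)\ge1-k/v$.
For fixed $v>1$ and $N=\lceil\log(k\log k)/\log v\rceil$ we obtain, uniformly
in $T$,
\[
 \delta(v)\ge\frac{\delta(v^N)}N\ge\frac{1-1/\log k}N=(1-o(1))\frac{\log v}{\log k}.
\]
Now let $v=(d-1)u$ with $u\ge1$. The function
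\[
 A(x)=|x|-\sum_{j=2}^d\Bigl(\frac{x_1}v\wedge x_j\Bigr)
 =\Bigl(1-\frac1u\Bigr)x_1+\sum_{j=2}^d\Bigl(\frac{x_1}v\vee x_j\Bigr)
\]
belongs to $\cP_d$. At $x=(v,1,\dots,1)$ we have $TA(x)-A(x)=(d-1)\delta(v)$ and
$|x|=(d-1)(1+u)$. Hence $\norm{TA-A}\ge\delta(v)/(1+u)$. Choosing the maximiser
$u$ gives the lower bound.

\emph{Validity of $T_k$.} The vector $(\phi(tw_i))_i$ has integer entries with
sum at most $k$, and it vanishes for $t<m$. Also
$\int_0^\infty\phi(tw_i)t^{-2}\dd t=L_kw_i$. So $T_k$ is a Bernstein-type formula
of degree $k$. For $A$ as in \eqref{eq:spec} and $s>0$, put
$q_i(s)=\inf\{y:f_i\phi(y)>s\}\in[m,\infty]$. By Fubini's theorem,
\begin{align*}
 L_kT_kA(x)&=\iiint\mathbf 1\{f_i\phi(tx_i)>s\text{ for some }i\}\frac{\dd t}{t^2}\dd s\dd\mu\\
 &=\iint\max_i\frac{x_i}{q_i(s)}\dd s\dd\mu .
\end{align*}
Since $T_kA(e_i)=1$, this is a representation of the form \eqref{eq:spec}.

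\emph{Error of $T_k$.} Convexity gives $T_kA\ge A$. Let
$\varphi(s)=(s\wedge J)\mathbf 1(s\ge m)\ge\phi(s)$ and
\[
 L=\int_0^\infty\varphi(s)\frac{\dd s}{s^2}=1+\log(J/m).
\]
Then $0\le L-L_k\le1/m$ and $L\sim\log k$. For $c>0$, put
\[
 h_c(t)=\varphi(tc)/c=\{t\wedge(J/c)\}\mathbf 1(t\ge m/c).
\]
Its integral against $t^{-2}\dd t$ is $L$. If $a>c$, then
$(h_a-h_c)_+\le t\,\mathbf 1(m/a\le t<m/c)$, whose integral is $\log(a/c)$. The
function $(h_c-h_a)_+$ has the same integral as $(h_a-h_c)_+$. Now use
$A(y)\le A(y')+\sum_i(y_i-y_i')_+$ with $y_i=\phi(tw_i)$ and $y'=h_c(t)w$. For
every $c>0$, this gives
\[
 L_kT_kA(w)\le LA(w)+S_c(w),\qquad S_c(w)=\sum_{i:w_i>0}w_i|\log(w_i/c)| .
\]

It remains to find $c$ with $S_c(w)\le c_d$. Assume $w_1\ge\dots\ge w_d$ and
$w_1<1$, the case of a vertex being trivial. If $w_1\ge1/2$, take $c=w_1$ and
$u=w_1/(1-w_1)\ge1$. Concavity of the logarithm gives
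$S_c(w)\le\log\{(d-1)u\}/(1+u)\le c_d$.

If $w_1<1/2$, split $w=w^++w^-$ into nonnegative vectors of mass $1/2$ each,
filling $w^+$ from the first coordinate onwards. Let $c$ be the value $w_i$ at
which the filling stops. Then $w_1^-=0$ and
\[
 S_c(w)=\sum_iw_i^+\log w_i+\sum_iw_i^-\log\frac1{w_i}
 \le\tfrac12\log w_1+\tfrac12\log\{2(d-1)\}\le\tfrac12\log(d-1)\le c_d .
\]
We conclude that $0\le T_kA-A\le(c_d+1/m)/L_k=(c_d+o(1))/\log k$ on $\cS$,
uniformly in $A\in\cP_d$.
\end{proof}

\end{document}
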